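# OPTIMAL ARBORESCENCES OVER ORDERED SEMIGROUPS TAKE Θ(m α(m,n)) ADDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis showed that Edmonds' algorithm finds an optimal arborescence whenever the arc costs lie in a totally preordered commutative semigroup. We determine how many additions this problem takes, for algorithms that can only add and compare arc costs and their sums. On graphs with at most $n$ nodes and $m$ arcs, $n\le m\le n^2$, the answer is $\Theta(m\,\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function. In particular, no such algorithm runs in linear time on all semigroups. The lower bound allows free comparisons and bounded-error randomization, and it applies to the verification of a given tree. It already holds for Georgiadis' lexicographic problem with cost vectors of dimension at least $m$. The upper bound is attained by a deterministic algorithm that makes $O(m\log n)$ comparisons.

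**Key words.** Minimum Cost Arborescence, Lexicographically Optimal Arborescence, Ordered Semigroup, Lower Bound, Inverse Ackermann Function.

## 1. Introduction

A minimum-cost arborescence in a directed graph with $n$ nodes, $m$ arcs and real costs can be found by the algorithm of Chu and Liu [2] and Edmonds [3]. Tarjan [15] implemented it in time $O(m\log n)$, and Gabow et al. [5] in time $O(m+n\log n)$. Mendelson et al. [11] obtained further improvements for sparse graphs with integer costs. Georgiadis [6] showed that the method needs only a total preorder and a monotone, commutative and associative addition. His main new application was to vector costs under a lexicographic objective.

In this paper we ask how efficient an algorithm of this generality can be. The algorithm may add and compare arc costs and sums it has formed, and it has no other access to the costs. We prove that $\Omega(m\,\alpha(m,n))$ additions are necessary, even for the lexicographic problem of [6] in dimension $K\ge m$. We also prove that $O(m\,\alpha(m,n))$ additions suffice for every problem in the class of [6]. No lower bound is claimed for ordinary real costs.

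We know of no earlier superlinear lower bound for the arborescence problem that covers all algorithms based on additions and comparisons. The sorting bound noted in [5] concerns implementations of Edmonds' algorithm. The exponential bound of Jerrum and Snir [7] concerns computations without branching. Pettie [13] proved an inverse-Ackermann bound for *on-line* verification of undirected spanning trees, but the off-line problem takes linearly many comparisons [9].

The closest results are those of Yao [16] and Chazelle and Rosenberg [1] on computing interval sums in a semigroup. They do not apply directly, because an optimization algorithm is not required to compute any particular sum. It may pad both sides of a comparison, compare two rival trees with each other, or examine many trees at once. We handle these possibilities with a rank argument, a linear-algebra form of the information transfer method of Pătraşcu and Demaine [12].

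Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 discusses special cases.

## 2. Terminology and Definitions

A *cost structure* is a set $V$ with a relation $\preceq$ and an operation $\oplus$ that have the four properties assumed in [6].

1. Any two elements are comparable under $\preceq$.
2. The relation $\preceq$ is transitive.
3. The operation $\oplus$ is commutative and associative.
4. The relations $v_1\preceq v_2$ and $v_3\preceq v_4$ imply $v_1\oplus v_3\preceq v_2\oplus v_4$.

Let $G=(N,A)$ be a directed graph with arc costs $c_a\in V$ and a root $r$ from which all nodes can be reached. An *arborescence* is a spanning tree directed out of $r$. It is *optimal* if the $\oplus$-sum of its arc costs is least under $\preceq$.

The *lexicographic structure* $V_K$ of [6] consists of the nonincreasing real vectors of length $K$, ordered lexicographically. The sum of two vectors lists the $K$ largest of their $2K$ coordinates. We let a multiset of positive numbers stand for the vector of its $K$ largest elements, padded with zeros if necessary. Then $\oplus$ corresponds to the union of multisets, with multiplicities added.

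An *algorithm* knows $G$, $r$ and $V$. It starts with one register for each arc, holding the cost of that arc, and it has no other elements of $V$. An *addition* places the sum of two registers in a new register. A *comparison* of registers holding $v_1$ and $v_2$ reveals which of $v_1\preceq v_2$ and $v_2\preceq v_1$ hold. The registers cannot be accessed in any other way, and all other computation is free. A randomized algorithm must be correct with probability at least $2/3$ on every input.

Each register holds a sum of arc costs. We identify the register with the vector $X\in\mathbb Z_{\ge0}^A$, where $X(a)$ is the number of times that arc $a$ occurs in the sum.

Following [14], put $F_0(x)=2x$, and for $k\ge1$ put
$$F_k(0)=1,\qquad F_k(x)=F_{k-1}(F_k(x-1))\quad(x\ge1).$$
Define
$$\alpha(m,n)=\min\{k\ge1:\ F_k(4\lceil m/n\rceil)>\log_2 n\}.$$
Each $F_k$ is strictly increasing, $F_k(1)=2$, and $F_k(x)\ge2^x$ for $k\ge1$. Hence
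$$F_{k+1}(x)\ge F_k(2^{x-1})\ge F_k(2x)\qquad(x\ge4).\tag{2.1}$$
If $m/n$ is bounded, then $\alpha(m,n)$ tends to infinity with $n$.

Our hard instances are built from the following objects. A *schedule* consists of

- the *points* $1,\dots,s$;
- a family $\mathcal I$ of *intervals* $[i,j]=\{i,\dots,j\}$, $1\le i\le j\le s$, possibly with repetitions;
- a linear order on the *items*, that is, on the points and intervals together, in which every interval comes after all of its points.

The position $t(u)\in\{1,\dots,s+|\mathcal I|\}$ of an item $u$ in this order is its *time*. A *window* is a set of consecutive times.

A *split* is a pair $(L,R)$ of windows, with $R$ starting immediately after $L$, that has the following property: every interval with time in $R$ contains a point with time in $L$, and the smallest such point is different for different intervals. A schedule *has depth $k$* if it has a family of splits such that the sets $L\times R$ are pairwise disjoint and the time of every interval lies in at least $k$ of the windows $R$.

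For example, take ten points in the order $1,2,3,4,6,7,8,9,5,10$, followed by the intervals
$$[1,5],\ [2,5],\ [3,5],\ [4,5],\ [6,10],\ [7,10],\ [8,10],\ [9,10].$$
Let $L$ consist of the first eight times and $R$ of the other ten. Then $(L,R)$ is a split, so this schedule has depth 1.

## 3. Hard Instances and the Lower Bound

We first construct deep schedules. The double recursion is of the kind customary in inverse-Ackermann lower bounds [1], [14], [16].

For $k,d\ge0$, the schedule $S(k,d)$ has $p(k,d)$ distinguished points, called *ports*. Every interval starts at a port, and exactly $d$ intervals start at each port.

The schedule $S(0,d)$ has two points, both ports, followed by $d$ copies of $[1,1]$ and $d$ copies of $[2,2]$. For $k\ge1$, the schedule $S(k,0)$ has four points, all ports, and no intervals. For $k,d\ge1$, let
$$P=S(k,d-1),\qquad x=p(k,d-1),\qquad Q=S(k-1,x),$$
and form $S(k,d)$ as follows.

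- Immediately to the left of each port $q$ of $Q$, insert a copy $P_q$ of $P$, together with its intervals.
- Match the $x$ intervals of $Q$ that start at $q$ with the $x$ ports of $P_q$. *Stretch* each of these intervals so that it runs from its matched port to its old right endpoint.
- In time, list the copies of $P$ one after another, each in its own order. Then list the points and stretched intervals of $Q$ in the order of $Q$.
- The ports are those of the copies of $P$. Thus $p(k,d)=x\,p(k-1,x)$.

A stretched interval contains the same points of $Q$ as before. Its other points belong to copies of $P$, so it comes after all of its points.

**LEMMA 3.1.** *The schedule $S(k,d)$ has depth $k$ and at most $2p(k,d)$ points. If $k\ge1$, its intervals are distinct and $4p(k,d)\le F_k(2d+4)$.*

*Proof.* We use induction on $k$, and for fixed $k$ on $d$. The cases $k=0$ and $d=0$ are immediate, so let $k,d\ge1$.

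The splits of $Q$ and of the copies of $P$ remain splits after their times are shifted. One more split is obtained by letting $L$ be the times of all the copies and $R$ the times of $Q$, because the stretched intervals start at different ports. The sets $L\times R$ of all these splits are disjoint. An interval of a copy is counted by at least $k$ of them, and a stretched interval by at least $(k-1)+1$. So the depth is $k$.

The intervals of the copies are distinct by induction. The stretched intervals have distinct left endpoints, and they are the only intervals that contain points of $Q$. So all intervals are distinct.

Let $\rho(k,d)$ be the ratio of points to ports. Every $S(k,d)$ has at least two ports, so $x\ge4\cdot2^{d-1}$. Therefore
$$\rho(k,d)=\rho(k,d-1)+\rho(k-1,x)/x\le\rho(k,d-1)+2^{-d}.$$
Since $\rho(k,0)=1$, we get $\rho(k,d)\le2$.

Finally, $4p(1,d)=2^{d+4}\le F_1(2d+4)$. For $k\ge2$, induction gives $2x+4\le4x\le F_k(2d+2)$. Put $y=F_k(2d+3)$. Then $x\le y$ and $4p(k-1,x)\le F_{k-1}(2x+4)\le y$. Hence
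$$4p(k,d)\le y^2\le2^y\le F_{k-1}(y)=F_k(2d+4).\qquad\square$$

Now fix any schedule with $s$ points and distinct intervals. Its graph $G$ has the nodes $0,\dots,s+1$, with root $r=s+1$, and the arcs
$$\begin{aligned}
a_l&=(l+1,\,l)&&\text{for }0\le l\le s,\\
e_l&=(l-1,\,l)&&\text{for each point }l,\\
e_I&=(j+1,\,i-1)&&\text{for each interval }I=[i,j].
\end{aligned}$$
Thus each item $u$ has an arc $e_u$. There are no parallel arcs, and $|A|=2s+1+|\mathcal I|$. Let $T_0$ be the path formed by $a_s,\dots,a_0$, and put $N_l=\{0,\dots,l\}$.

Let $K\ge|A|+2$. Choose distinct numbers $\mu_0,\dots,\mu_s,\nu_0,\dots,\nu_s$, all greater than $s+|\mathcal I|+1$. The cost $c_a\in V_K$ of an arc $a$ is the multiset consisting of

- **(a)** one copy of $\mu_l$, where $l$ is the head of $a$;
- **(b)** one copy of $\nu_l$ for each set $N_l$ that $a$ enters;
- **(c)** one copy of $t(I)$ for each interval $I$ such that $e_I\ne a$ and $e_I$ has the same head as $a$;
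- **(d)** $K$ copies of $t(u)+\frac13$, if $a=e_u$.

For an interval $J$, define the costs $c^J$ in the same way, except that in (d) the arc $e_J$ receives $K$ copies of $t(J)-\frac13$.

The purpose of (d) is that a sum containing $e_u$ has no room for the numbers belonging to earlier items.

**LEMMA 3.2.** *Under $c$, the only optimal arborescence is $T_0$. Under each $c^J$, the arborescence $T_0$ is not optimal.*

*Proof.* Under all these costs, the multiset of $T_0$ consists of one copy of every $\mu_l$, every $\nu_l$ and every $t(I)$. It has $|A|+1<K$ elements.

Any other arborescence enters every node other than $r$ and every set $N_l$, and it uses some arc $e_u$. Under $c$, its multiset therefore contains every $\mu_l$, every $\nu_l$, one of $t(I)$ and $t(I)+\frac13$ for each $I$, and at least one further element. Its cost vector dominates that of $T_0$ in every coordinate, and strictly in coordinate $|A|+2$.

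For $J=[i,j]$, replace the arcs $a_{i-1},\dots,a_j$ of $T_0$ by $e_J,e_i,\dots,e_j$. The result is an arborescence that enters each $N_l$ exactly once. Under $c^J$, its multiset is that of $T_0$ with $t(J)$ removed and with elements of type (d) added. All the added elements are smaller than $t(J)$, because the points of $J$ precede $J$. So this arborescence is strictly cheaper than $T_0$. $\square$

An algorithm must therefore distinguish $c$ from every $c^J$. We next describe the comparisons that can do so.

The *time* $\tau(X)$ of a register $X$ is the largest $t(u)$ with $X(e_u)>0$, or $0$ if there is no such item. Registers $X$ and $Y$ are *matched* if, counting multiplicities, they have equally many arcs entering each node and equally many entering each set $N_l$. In that case $z=Y-X$ satisfies, for every point $l$,
$$z(a_l)+z(e_l)+\sum_{I=[i,j]:\ i-1=l}z(e_I)=0,\qquad z(a_l)+\sum_{I=[i,j]:\ i-1\le l\le j}z(e_I)=0.$$
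Subtracting gives
$$z(e_l)=\sum_{I\ni l}z(e_I).\tag{3.1}$$
A pair of registers $X,Y$ is a *test* for the interval $J$ if they are matched, both have time at most $t(J)$, and $X(e_J)\ne Y(e_J)$.

**LEMMA 3.3.** *If the comparison of $X$ and $Y$ has different outcomes under $c$ and $c^J$, then $X,Y$ is a test for $J$.*

*Proof.* At least one of $X,Y$ contains $e_J$, since no other cost changes. Consider the multisets of $X$ and $Y$ before truncation to $K$ elements. Call an element *high* if it exceeds $t(J)+\frac13$. The high elements are the same under $c$ and $c^J$.

For each of the two registers, list its high elements in decreasing order, keeping at most $K$. If the two lists differ, they decide the comparison in the same way under both costs. If they agree and have length $K$, the comparison is a tie under both costs. Hence $X$ and $Y$ have the same multiset of high elements, and it has fewer than $K$ elements.

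The multiplicities of the $\mu_l$ and $\nu_l$ now show that $X$ and $Y$ are matched. An arc $e_u$ with $t(u)>t(J)$ would contribute $K$ high elements, so both times are at most $t(J)$.

Suppose that $X(e_J)=Y(e_J)$, so that both registers contain $e_J$. Being matched, they also have equally many other arcs with the same head as $e_J$. Under either cost, they therefore have the same elements in the range from $t(J)-\frac13$ to $t(J)+\frac13$, and there are at least $K$ of these. The comparison is then a tie under both costs, a contradiction. $\square$

The next lemma is the main step. It shows that tests for many intervals cannot be assembled cheaply.

**LEMMA 3.4.** *Suppose that a run makes $g$ additions. Let $W$ be the set of intervals for which some pair of its registers is a test. Then $g\ge|W|$. If the schedule has depth $k$, then also $g\ge(k-1)|W|$.*

*Proof.* For each $J\in W$ fix a test $X_J,Y_J$ with $X_J(e_J)<Y_J(e_J)$. Then $\tau(X_J)\le\tau(Y_J)=t(J)$. Put $z_J=Y_J-X_J$.

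A register matched to the single arc $e_J$ is a single arc with the same head and tail, and so is $e_J$ itself. Hence $Y_J$ is not a single arc, and it was produced by an addition. The registers $Y_J$ have different times, so $g\ge|W|$.

We define $g+|W|$ ordered pairs of registers, called *links*. Each addition contributes its two operands $(X,Y)$, ordered so that $\tau(X)\le\tau(Y)$. Each $J\in W$ contributes $(X_J,Y_J)$. A link $(X,Y)$ *crosses* a split $(L,R)$ if $\tau(X)\in L$ and $\tau(Y)\in R$.

Fix a split $(L,R)$ and let $W_R=\{J\in W:t(J)\in R\}$. We claim that
$$\text{at least }|W_R|\text{ links cross }(L,R).\tag{3.2}$$
Let $\pi$ be the projection of $\mathbb R^A$ onto the coordinates $e_u$ with $t(u)\in L$. Let $U$ be the span of the vectors $\pi(X)$, taken over the crossing links $(X,Y)$. It suffices to show that the vectors $\pi(z_J)$, $J\in W_R$, lie in $U$ and are linearly independent.

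*Membership.* We show by induction along the run that $\pi(Z)\in U$ for every register $Z$ with $\tau(Z)\in R$. If $Z$ is a single arc, then $\pi(Z)=0$. Otherwise $Z=X+Y$ for a link $(X,Y)$ with $\tau(Y)\in R$, and $\pi(Y)\in U$ by induction. There are three cases for $X$.

- If $\tau(X)\in R$, then $\pi(X)\in U$ by induction.
- If $\tau(X)\in L$, the link crosses the split, so $\pi(X)\in U$.
- If $\tau(X)$ precedes $L$, then $\pi(X)=0$.

This completes the induction. The same three cases apply to the link $(X_J,Y_J)$ for $J\in W_R$, and they give $\pi(z_J)\in U$.

*Independence.* Suppose that $z=\sum_{J\in W_R}\lambda_Jz_J$ has $\pi(z)=0$ and that some $\lambda_J$ is nonzero. For the latest such $J$ we have $z(e_J)=\lambda_Jz_J(e_J)\ne0$, since tests for earlier intervals do not contain $e_J$. So the set
$$\mathcal J=\{I\in\mathcal I:\ t(I)\in R,\ z(e_I)\ne0\}$$
is nonempty. Let $l$ be the smallest point that has time in $L$ and lies in a member of $\mathcal J$. By the definition of a split, $l$ exists and lies in exactly one member $I_0$ of $\mathcal J$.

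The vector $z$ satisfies (3.1), since every $z_J$ does. Every interval containing $l$ comes after $l$, so its time is in $L$, in $R$, or later than $R$. The coordinates of $z$ with time in $L$ vanish because $\pi(z)=0$. Those with time later than $R$ vanish by the definition of a test. Thus (3.1) reads $0=z(e_{I_0})$, a contradiction. This proves (3.2).

Now take the family of splits that gives depth $k$. A link crosses at most one of them, because the sets $L\times R$ are disjoint. Summing (3.2) over the family gives $g+|W|\ge k|W|$. $\square$

We can now prove the lower bound.

**THEOREM 3.5.** *Let $n\ge36$, $n\le m\le n^2$ and $K\ge m$. There is a graph with at most $n$ nodes, at most $m$ arcs and no parallel arcs, together with costs $c$ in $V_K$, such that the following holds. Every algorithm, deterministic or randomized, that finds an optimal arborescence of this graph for all costs in $V_K$ makes at least*
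$$m\,\alpha(m,n)/288$$
*additions on input $c$, in expectation. The same holds for every algorithm that decides whether a given arborescence is optimal.*

*Proof.* Consider the graph of a schedule with distinct intervals and $|A|+2\le m$. For the decision problem, let the given arborescence be $T_0$.

Run the algorithm on $c$ and on $c^J$ with the same random choices. With probability at least $1/3$ both answers are correct, and then they differ by Lemma 3.2. In that event some comparison in the run on $c$ has a different outcome under $c^J$. By Lemma 3.3, the run on $c$ then contains a test for $J$. So for the run on $c$,
$$\mathbb E|W|\ge|\mathcal I|/3.\tag{3.3}$$
It remains to choose the schedule. Write $\alpha=\alpha(m,n)$.

Suppose first that $\alpha\le3$. Take $s=\lfloor n/3\rfloor\ge n/4$ points, followed by $\lceil m/32\rceil$ distinct intervals. Enough intervals exist, since $s(s+1)/2\ge n^2/32$. The graph has at most $n$ nodes, and $|A|+2\le2n/3+m/32+4\le m$. Lemma 3.4 and (3.3) give $\mathbb E g\ge m/96\ge m\alpha/288$.

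Suppose now that $\alpha\ge4$. Put $k=\alpha-2$, $d=\lfloor m/n\rfloor$ and $x=4\lceil m/n\rceil$. Since $2d+4\le2x$, Lemma 3.1 and (2.1) give
$$p(k,d)\le F_k(2x)\le F_{\alpha-1}(x)\le\log_2n\le n/6.$$
Place $\lfloor n/(6p(k,d))\rfloor$ copies of $S(k,d)$ one after another, both on the line and in time. The resulting schedule has depth $k$ and between $n/12$ and $n/6$ ports. Hence $s\le n/3$ and $m/24\le|\mathcal I|\le m/6$. The graph has at most $n$ nodes, and $|A|+2\le5m/6+3\le m$. Lemma 3.4 and (3.3) give
$$\mathbb E g\ge(\alpha-3)\,m/72\ge m\alpha/288.\qquad\square$$

## 4. An Algorithm with the Optimal Number of Additions

We implement the contraction step of [6], keeping parallel arcs. Let $Z$ be a cycle on nodes $u_1,\dots,u_q$ other than $r$, with $q\ge2$. Suppose that its arc $z_i$ into $u_i$ is a cheapest arc entering $u_i$, for every $i$. Put
$$\sigma_i=\bigoplus_{j\ne i}c_{z_j}.$$
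*Contract* $Z$ to one node, and add $\sigma_i$ to the cost of every arc that enters $u_i$ from outside $Z$. Arcs inside $Z$ become loops and are ignored. An arborescence of the contracted graph enters $Z$ at a single node $u_i$. Adding the arcs $z_j$, $j\ne i$, *expands* it to an arborescence of the same cost.

The next lemma is due to Georgiadis [6, Theorems 3.1 and 3.2]. We include a short proof for this form of the contraction.

**LEMMA 4.1.** *The expansion of an optimal arborescence of the contracted graph is optimal.*

*Proof.* Given any arborescence $T$, let $u_i$ be a node of $Z$ of least depth in $T$. For each $j\ne i$, replace the arc of $T$ into $u_j$ by $z_j$. The path from $r$ to $u_i$ is unchanged, so all nodes of $Z$, and hence all nodes, remain reachable. By Property 4 the cost does not increase. The new arborescence is an expansion, and expansion preserves cost. $\square$

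To avoid updating arc costs one at a time, we store the added amounts in trees. Adjoin a formal neutral element $0$ to $V$. It is never compared, and adding it is free. A *labelled tree* is a rooted tree whose edges carry labels from $V\cup\{0\}$. The *offset* of a leaf is the sum of the labels on its path to the root.

The operation $\mathrm{meld}(H,v,H',v')$ replaces two labelled trees $H,H'$ by one tree on the union of their leaves. It adds $v$ to the offsets of the leaves of $H$, and $v'$ to those of $H'$.

We keep the trees shallow by using size classes, as in the set-union structures of Gabow [4] and La Poutré [10]. Without subtraction, a small tree cannot simply be hung inside a large one, because it would inherit labels that do not belong to it. We therefore keep a separate part for each class, and pass carries between classes as in a counter.

Define *$k$-trees* as follows. A single leaf is a $k$-tree for every $k$. Any other $0$-tree is a star. For $k\ge1$, any other $k$-tree consists of a root joined to the roots of its *parts*, with at most one part of each *class* $i\ge0$.

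- A part of class $0$ is a single leaf.
- A part of class $i\ge1$ is a $(k-1)$-tree in which every leaf has been replaced by a *bundle*, that is, a star with at least $F_k(i)$ leaves. The part has fewer than $F_k(i+1)$ leaves in all.

A single leaf is treated as having one part, of class $0$, attached with label $0$.

By induction on $k$, a $k$-tree has height at most $2k+1$ and at most three edges per leaf. For the edge count, a part of class $i\ge1$ with $w$ leaves has at most $w/2$ bundles. Including the edge to the root, it has at most $1+3w/2+w\le3w$ edges.

Two $0$-trees are melded by building a new star. For $k\ge1$, detach the parts of both trees. Give each part a *pending label*, equal to the label of its edge to the old root plus $v$ or $v'$, as appropriate. Create a new root and process the classes $i=0,1,\dots$ in order. The *pieces* of class $i$ are its old parts, of which there are at most two, and possibly one bundle carried from class $i-1$, with pending label $0$. If there are any pieces, do one of the following.

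- **Flatten.** If the pieces have at least $F_k(i+1)$ leaves in all, replace them by one new bundle. Label the edge to each leaf with the offset of that leaf in its piece plus the pending label. Carry the bundle to class $i+1$.
- **Unite.** Otherwise, regard the pieces as $(k-1)$-trees whose leaves are bundles. Combine them by at most two melds, passing the pending labels as arguments, and attach the result to the new root with label $0$. If there is only one piece, as is always the case here for $i=0$, attach it with its pending label.

The result is a $k$-tree with the required offsets. Every old vertex that survives a meld keeps its entire subtree and the labels in it. Define the *work* of a meld to be the number of edges it creates plus the number of additions it makes.

**LEMMA 4.2.** *Consider a sequence of melds of $k$-trees, starting from $\ell$ single leaves, in which every tree has fewer than $F_k(x)$ leaves. The total work is at most $7(k+1)x\ell$.*

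*Proof.* There are fewer than $\ell$ melds. For $k=0$, each produces a star with fewer than $2x$ leaves and takes work at most $4x$.

Let $k\ge1$. Only the classes $0,\dots,x-1$ occur. Pending labels and edges to new roots take work at most $3x$ per meld, or $3x\ell$ in all.

Flattening $w$ leaves takes at most $3w$ additions, one for each edge of the pieces from the top down, and it creates $w$ edges. It raises the class of each of these leaves, and classes never decrease. So all flattenings together take work at most $4x\ell$.

Fix a class $i\ge1$. A leaf is carried into this class at most once, so at most $\ell/F_k(i)$ bundles ever enter it. The $(k-1)$-trees built on these bundles have fewer than $F_k(i+1)=F_{k-1}(F_k(i))$ leaves. By induction, their melds take work at most
$$7k\cdot F_k(i)\cdot\ell/F_k(i)=7k\ell.$$
Summing over the classes and adding the first two contributions gives at most $7kx\ell+7x\ell$. $\square$

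For each current node $u\ne r$, the algorithm keeps a $k$-tree $H_u$. Its leaves are the original nodes that have been contracted into $u$. Each leaf holds the sorted list of the undeleted arcs that enter it. The *key* of an arc is its original cost plus the offset of its leaf. For an arc that is not a loop, the key will equal its current cost.

As in [11], we find least keys by keeping a priority queue at each tree vertex. The *value* of a leaf is the cost of the first arc in its list. The value of an edge is the value of its lower end plus its label. The value of an inner vertex is the least value of the edges to its children. Each value is stored with an arc that attains it, and subtrees without arcs are ignored. By Property 4, the arc stored at the root has least key.

After a meld, values are needed only on the new edges and vertices, and computing them takes one addition per new edge. Deleting an arc changes values along a single path, and takes at most $2k+1$ additions.

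**Algorithm B.**

*Contraction Phase*

1. Put $k=\alpha(m,n)+2$. For each node $u\ne r$, sort the arcs entering $u$ and let $H_u$ be a single leaf.
2. For each current node $u\ne r$, delete the arc stored at the root of $H_u$ for as long as it is a loop. Then select the arc stored there.
3. If the selected arcs contain no cycle, go to step 5.
4. Choose a cycle of selected arcs, on nodes $u_1,\dots,u_q$, and contract it. Compute $\sigma_1,\dots,\sigma_q$ from the prefix and suffix sums of the keys of its arcs. Combine the trees $H_{u_i}$ by $q-1$ melds that add $\sigma_i$ to the offsets in $H_{u_i}$. Return to step 2.

*Expansion Phase*

5. Expand the selected arborescence through the contractions in reverse order.

**THEOREM 4.3.** *Let $2\le n\le m\le n^2$. For every cost structure and every graph with at most $n$ nodes and $m$ arcs, Algorithm B finds an optimal arborescence with $O(m\,\alpha(m,n))$ additions and $O(m\log n)$ comparisons.*

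*Proof.* Step 4 keeps the keys of arcs other than loops equal to their current costs. When step 5 is reached, the selected arcs form an arborescence that uses a cheapest arc into every node. It is optimal by Property 4, and Lemma 4.1 shows that the output is optimal.

Write $\alpha=\alpha(m,n)$ and $x=4\lceil m/n\rceil$. By (2.1),
$$F_k(x)\ge F_{\alpha+1}(x+1)=F_\alpha(F_{\alpha+1}(x))\ge2^{F_\alpha(x)}>n.$$
So Lemma 4.2 applies, and the melds take at most $7(k+1)xn$ additions, including those for the values of new edges. The cycle lengths add up to at most $2n$, and a cycle of length $q$ needs at most $3q$ additions for the $\sigma_i$. Each arc is deleted at most once. Since $xn\le8m$, the number of additions is at most
$$7(k+1)xn+6n+(2k+1)m=O(m\alpha).$$

The initial sorting takes $O(m\log n)$ comparisons. The children of a tree vertex never change, so its queue can be a fixed binary tournament. If the vertex has $w$ leaves below it, we place a child with $w'$ leaves at depth at most $\lceil\log_2(w/w')\rceil$ in the tournament. This is possible by Kraft's inequality. Building the tournaments takes at most one comparison per new edge. In a deletion the logarithms telescope along the path, so at most $\log_2n+2k+1$ matches are replayed. Since $\alpha=O(\log n)$, the total is $O(m\log n)$. $\square$

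## 5. Applications

Theorems 3.5 and 4.3 together give the following result.

**COROLLARY 5.1.** *In the model of Section 2, consider graphs with at most $n$ nodes and $m$ arcs, where $36\le n\le m\le n^2$. The worst-case number of additions needed to find an optimal arborescence over all cost structures is $\Theta(m\,\alpha(m,n))$, with or without randomization. The same holds over the single structure $V_K$, for any $K\ge m$.*

Taking $m=O(n)$ shows that no algorithm for the whole class of [6] uses a bounded number of operations per arc. It is useful to compare this with some neighbouring problems.

- **Undirected spanning trees.** The $i$-th cheapest edge of a greedy tree is no more costly than the $i$-th cheapest edge of any other spanning tree. So a greedy tree is optimal in every cost structure, and it can be found in expected linear time with no additions [8]. Theorem 3.5 therefore separates the directed problem from the undirected one in this model.
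- **Bottleneck and scalar lexicographic costs.** If $K=1$, or if every cost has the form $(c,0,\dots,0)$ with $c\ge0$, then the order of the arc costs determines the order of the trees. Again no additions are needed. The lower bound concerns general vector costs, which [6] proposes for arcs that represent subnetworks.
- **Real costs.** Theorem 4.3 applies, and it uses no subtraction. Lemma 3.3, however, relies on one cost being able to absorb the difference between two others, which cannot happen in an ordered group. We leave open whether $O(m)$ additions and subtractions suffice for real costs.
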